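\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}[lem]{Proposition}
\newtheorem{cor}[lem]{Corollary}
\newtheorem*{thmI}{Theorem I}
\newtheorem*{thmII}{Theorem II}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\luk}{{\L}ukasiewicz}
\DeclareMathOperator{\den}{den}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\range}{ran}
\DeclareMathOperator{\conv}{Conv}

\begin{document}
\begin{frontmatter}

\title{How many variables does a triangular basis of fuzzy sets need in {\L}ukasiewicz logic?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Codara, D'Antona and Marra axiomatised pseudo-triangular bases in \luk{} logic with one variable for each fuzzy set. We determine the least number of variables from which a basis of $n>2^{m+1}$ fuzzy sets on $[0,1]^m$ can be recovered. It depends only on the face numbers of the triangulation, and for fixed $m$ its worst-case value is $s\log_{s+1}n+O(1)$, where $s=\lceil m/2\rceil$. This follows from an embedding theorem. For $k\geq m+2$, a rational polyhedron of dimension $m$ is $\Z$-homeomorphic to a subpolyhedron of $[0,1]^k$ if, and only if, it embeds piecewise linearly in $\R^k$ and has no more points of each denominator than the cube. The criterion fails at $k=m+1$ for every $m\geq1$.
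\end{abstract}

\begin{keyword}
\luk{} logic \sep Triangular bases \sep Rational polyhedra \sep Generators of MV-algebras.
\MSC[2020] 03B50 \sep 03B52 \sep 06D35 \sep 57Q35
\end{keyword}

\end{frontmatter}
\tableofcontents

\section{Prologue.}

Let $P=(f_1,\ldots,f_n)$ be a family of fuzzy sets, each giving the truth value of a proposition about some observables. Codara, D'Antona and Marra \cite{source} attach to $P$ the theory $\Theta_P$ of those formul\ae\ in $n$ variables that hold at every reading of the observables. For one observable, they axiomatise $\Theta_P$ in \luk{} logic when $P$ is a pseudo-triangular basis. Their axioms spend one variable on each fuzzy set. \emph{How far can this number be reduced without losing information?}

Suppose that $f_1,f_2,f_3,f_4$ form a triangular basis on $[0,1]$, with the labels ``cold'', ``cool'', ``warm'', and ``hot''. Set $g_1=f_2\oplus f_3$ (``mild'') and $g_2=f_3\oplus f_4$ (``on the warm side''). Then
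\[
f_1=\neg(g_1\vee g_2),\qquad f_2=g_1\ominus g_2,\qquad f_3=g_1\wedge g_2,\qquad f_4=g_2\ominus g_1 .
\]
So two variables will do. One will not: at the peak of each $f_i$ every formula has value $0$ or $1$, and there are four peaks to tell apart. More generally, for each $q\geq1$ we may count the readings at which all truth values are multiples of $1/q$, and each count bounds the number of variables from below.

Such counts see only finitely many readings at a time. An actual translation must be piecewise linear with integer coefficients, must distinguish a continuum of readings, and must have an inverse of the same kind. We show nonetheless that, with $m$ observables and $k\geq m+2$ variables, \emph{counting is the only obstruction} (Theorem II in Section \ref{s:bases}). For $n>2^{m+1}$ this gives the exact number of variables. It is $\lceil\log_2n\rceil$ for every basis with one observable, or with two observables and $n\geq9$. With three or four observables the worst case is $2\log_3n+O(1)$, and for large $n$ no encoding by disjunctions of labels, such as the one above, attains it.

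The proof rests on Theorem I in Section \ref{s:char}, which concerns all rational polyhedra. It decides whether a finitely presented MV-algebra of dimension $m$ has $k\geq m+2$ generators, in terms of its finite quotients and of ordinary piecewise linear embeddability. We also show that $m+2$ is the best possible threshold.

The general upper bound on the number of generators that we know from the literature is the number of vertices of a regular triangulation \cite[Lemma 4.2]{cm}. Cabrer characterised generating sets geometrically, and counted points by denominator to prove a Cantor--Bernstein theorem \cite[Theorems 3.7 and 3.8]{cabrer}. The example above is a Gray code. Vielma and Nemhauser \cite{vn} use such codes to model piecewise linear functions with logarithmically many binary variables, while keeping the $n$ continuous weights. The statement of Theorem I is modelled on Nguyen's Whitney theorem over finite fields, where counts of closed points decide embeddability in dimension at least $2m+1$; see \cite{poonen}. Our proof uses no sieve. It moves points by shears, a device familiar from complex analysis \cite{rr}, and then compresses one coordinate at a time.

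\section{Definability of fuzzy sets.}

A \emph{fuzzy set} is here a continuous function $[0,1]^m\to[0,1]$. A \emph{family} is a finite list $P=(f_1,\ldots,f_n)$, and $T_P\colon[0,1]^m\to[0,1]^n$ is the map with these coordinates. Formul\ae\ are those of \luk{} logic \cite{cdm}, evaluated by $\neg x=1-x$ and $x\oplus y=\min\{1,x+y\}$. The derived connectives $\vee,\wedge,\ominus$ are maximum, minimum, and truncated difference. The theory $\Theta_P$ consists of the formul\ae\ with value $1$ throughout $\range T_P$.

\begin{defn}
Two families are \emph{interdefinable} if every member of either one is obtained by applying a formula to the members of the other. The \emph{rank} $\rk P$ is the least length of a family interdefinable with $P$.
\end{defn}

Thus $\rk P$ is the least number of generators of the MV-algebra generated by $P$, which is the Lindenbaum algebra of $\Theta_P$.

\begin{defn}
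Let $\Sigma$ be a triangulation of $[0,1]^m$ with vertices $v_1,\ldots,v_n$. Let $h_i$ be affine on each simplex of $\Sigma$, equal to $1$ at $v_i$, and equal to $0$ at the other vertices. Then $(h_1,\ldots,h_n)$ is the \emph{triangular basis} of $\Sigma$. A \emph{pseudo-triangular basis on $\Sigma$} is a family $(h_1\circ g,\ldots,h_n\circ g)$, where $g$ is a self-homeomorphism of $[0,1]^m$.
\end{defn}

For $m=1$ these are the notions of \cite{source}. Every pseudo-triangular basis on $\Sigma$ has the same range, namely
\[
X_\Sigma=\bigcup_{\sigma\in\Sigma}\conv\{e_i\mid v_i\in\sigma\}\subseteq[0,1]^n,
\]
where $e_1,\ldots,e_n$ is the standard basis. Sending $e_i$ to $v_i$ gives a piecewise linear (PL) homeomorphism of $X_\Sigma$ onto $[0,1]^m$.

\section{\textit{Intermezzo}: rational polyhedra.}

A \emph{rational polyhedron} is a finite union of simplices with rational vertices. The least common denominator of the coordinates of a rational point $x$ is $\den x$. For a bounded set $Z$, we write $\nu_q(Z)$ for the number of its points of denominator exactly $q$. A rational simplex in $\R^d$ is \emph{regular} if the vectors $\tilde v=\den(v)(v,1)$, with $v$ ranging over its vertices, are part of a basis of $\Z^{d+1}$.

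A \emph{$\Z$-map}, defined on a rational polyhedron or on $\R^d$, is a continuous map that agrees at each point with one of finitely many affine maps with integer coefficients. A \emph{$\Z$-homeomorphism} is a bijective $\Z$-map whose inverse is a $\Z$-map. A \emph{$\Z$-embedding} is a $\Z$-homeomorphism onto its image.

We use the following standard facts; see \cite[Chapters 2 and 3]{mundici} and \cite[\S2]{cabrer}.
\begin{itemize}
\item[(F1)] The union of finitely many rational polyhedra has regular triangulations of arbitrarily small mesh in which each of them is a union of simplices.
\item[(F2)] An affine function on a regular simplex is the restriction of an integer affine function if its value at each vertex $v$ lies in $\frac1{\den v}\Z$.
\item[(F3)] In each simplex $\tau$ of a regular triangulation, place the point $b_\tau$ with $\tilde b_\tau=\sum_v\tilde v$, summing over the vertices of $\tau$. The derived subdivision with these vertices is regular. We call it the \emph{Farey subdivision}, and say that $b_\tau$ has \emph{colour} $\dim\tau$. The vertices of each simplex have distinct colours.
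\item[(F4)] A $\Z$-map sends rational polyhedra to rational polyhedra. A $\Z$-embedding preserves denominators.
\item[(F5)] On a rational polyhedron in $[0,1]^d$, the $\Z$-maps into $[0,1]$ are exactly the functions given by formul\ae\ (McNaughton's theorem). Every such polyhedron is the set on which some formula has value $1$.
\item[(F6)] Every triangulation of a rational polyhedron is simplicially isomorphic to a rational triangulation of the same polyhedron \cite{beynon}.
\end{itemize}

\begin{lem}\label{l:dictionary}
Suppose $X=\range T_P$ is a rational polyhedron. Then $P$ is interdefinable with a family $Q$ of length $k$ if, and only if, $X$ has a $\Z$-embedding into $[0,1]^k$. For any such $Q$, the theory $\Theta_Q$ is axiomatised by a single formula in $k$ variables.
\end{lem}
\begin{proof}
Interdefinability says that $T_Q=\eta\circ T_P$ and $T_P=\zeta\circ T_Q$, where $\eta$ and $\zeta$ are given by formul\ae. Then $\zeta\circ\eta$ is the identity on $X$, so $\eta$ is a $\Z$-embedding of $X$. The converse follows by applying (F5) to a $\Z$-embedding and to its inverse.

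By (F4) and (F5), $\range T_Q=\eta(X)$ is the set on which some formula $\psi$ has value $1$. So $\Theta_Q$ consists of the semantic consequences of $\psi$. By the Hay--W\'ojcicki theorem \cite[4.6.7]{cdm}, these are exactly the formul\ae\ provable from $\psi$.
\end{proof}

\section{Three constructions of $\Z$-embeddings.}

The first construction produces a $\Z$-embedding with no control on the size of its image. The second moves finitely many points, and the third compresses one coordinate.

\begin{lem}\label{l:large}
Let $X$ be a rational polyhedron of dimension $m$, and let $k\geq m+2$. If $X$ has a PL embedding into $\R^k$, then it has a $\Z$-embedding into $\R^k$.
\end{lem}
\begin{proof}
By (F6) and (F1), there is an embedding $f\colon X\to\R^k$ that is affine on the simplices of a regular triangulation. Pass to the Farey subdivision $\Delta$, and let $c(v)\in\{0,\ldots,m\}$ be the colour of a vertex $v$. A map that is affine on the simplices of $\Delta$ is injective exactly when disjoint simplices have disjoint images. Injectivity therefore survives small changes of the points $f(v)$.

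For $\sigma\in\Delta$, let $A_\sigma$ and $G_\sigma$ be the matrices with columns $\den(v)f(v)$ and $e_{c(v)+1}$, respectively, as $v$ ranges over the vertices of $\sigma$ in order of colour. Consider two maximal minors of $sA_\sigma+tG_\sigma$: the minor $U_\sigma(s,t)$ on the rows $c(v)+1$, and the minor $U'_\sigma(s,t)$ on the rows $c(v)+2$. They are binary forms of degree $d=\dim\sigma+1$, and $U_\sigma(0,1)=1$.

Their resultant $R_\sigma$ is a polynomial in the entries of $A_\sigma$. It is not the zero polynomial: if $A_\sigma$ had columns $e_{c(v)+2}$, the two minors would be $t^d$ and $s^d$. So we may perturb the points $f(v)$ to rational points at which all $R_\sigma$ are non-zero. After rescaling $f$, we may also assume that these points are integral.

Let $N$ be a positive multiple of all the $R_\sigma$, and let $F$ be affine on the simplices of $\Delta$, with
\[
F(v)=Nf(v)+\frac{e_{c(v)+1}}{\den v}.
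\]
By (F2), $F$ is a $\Z$-map. For large $N$ it is injective, because $F/N$ tends to $f$.

A prime dividing both $U_\sigma(N,1)$ and $U'_\sigma(N,1)$ would divide $R_\sigma$, hence $N$, hence $U_\sigma(0,1)=1$. Thus the maximal minors of $NA_\sigma+G_\sigma$ are coprime, and this matrix has an integer left inverse. Its columns are $\den(v)F(v)$. Consequently there is an integer matrix $B$ with $BF(v)=v$ for every vertex $v$ of $\sigma$. So $F^{-1}$ is a $\Z$-map.
\end{proof}

We write $\pi_j\colon\R^k\to\R^j$ for the projection onto the first $j$ coordinates. For $j=0$ its target is a single point, of denominator $1$.

\begin{lem}\label{l:move}
Let $0\leq j\leq k-2$. Any bijection between finite sets of rational points of $\R^k$ that preserves $\pi_j$ and denominators extends to a $\Z$-homeomorphism of $\R^k$ that preserves $\pi_j$.
\end{lem}
\begin{proof}
Fix a finite set $E$ of rational points. For rational $p,p'\notin E$, write $p\sim p'$ if some $\Z$-homeomorphism of $\R^k$ preserves $\pi_j$, fixes $E$ pointwise, and sends $p$ to $p'$. By induction on the number of points, it suffices to show that $p\sim p'$ whenever $\pi_jp=\pi_jp'$ and $\den p=\den p'$.

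Put $L=\Z^k\cap\ker\pi_j$, a lattice of rank $r=k-j\geq2$. For primitive $w\in L$, choose an integer linear map $\rho$ that sends $\Z^k$ onto $\Z^{k-1}$ and has kernel $\R w$. For any $\Z$-map $\theta\colon\R^{k-1}\to\R$, the \emph{shear}
\[
x\mapsto x+\theta(\rho x)w
\]
is a $\Z$-homeomorphism preserving $\pi_j$.

We can give $\theta$ any value $a\in\frac1{\den y}\Z$ at one rational point $y$, and the value $0$ at finitely many other points. Indeed, take an integer affine $\lambda$ with $\lambda(y)=|a|$, and use
\[
\theta(z)=\pm\max\Big\{0,\ \lambda(z)-N\den(y)\sum_l|z_l-y_l|\Big\}
\]
with $N$ a large integer. Hence
\begin{equation}\label{e:shear}
p\sim p+aw\quad\text{if $a\in\tfrac1{\den\rho p}\Z$ and the line $p+\R w$ misses $E$.}
\end{equation}

Suppose $u\in L$, and $p,p+u\notin E$. Choose $u'\in L\setminus\{0,u\}$ so that the lines joining $p+u'$ to $p$ and to $p+u$ both miss $E$. This is possible because only finitely many lines of vectors $u'$ are excluded, and $r\geq2$. Two applications of (\ref{e:shear}) give $p\sim p+u$. We may therefore work with classes modulo $L$.

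For $i>j$, each class has a representative $p$ such that $p+\R e_i$ misses $E$. By (\ref{e:shear}), we may then add to the $i$th coordinate any integer multiple of any other coordinate. Write $qp=(b,a_1,\ldots,a_r)$, where $q=\den p$ and $b\in\Z^j$. The Euclidean algorithm reduces $(a_1,\ldots,a_r)$ to the form $(a,0,\ldots,0)$. The entries of $b$, together with $a$ and $q$, are coprime. So we can make the second entry of $(a,0,\ldots,0)$ equal to $1$ modulo $q$, and then use it to clear the first. We reach the class of $(b,0,1,0,\ldots,0)/q$, which depends only on $\pi_jp$ and $q$.
\end{proof}

\begin{lem}\label{l:compress}
Let $Y\subseteq\R^k$ be a rational polyhedron, $E\subseteq Y\cap[0,1]^k$ a finite set of rational points, $w\in\Z^k$ a vector with $w_i=1$, and $S$ a positive integer. Assume the following of every line $\ell$ parallel to $w$.
\begin{enumerate}
\item[1)] $\ell\cap Y$ has at most $S$ points.
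\item[2)] If $\ell$ meets $E$, or contains a point of denominator at most $S$, then $\ell\cap Y$ is a subset of $E$ or a single point.
\end{enumerate}
Then for any finite set $D$ of non-zero vectors there is a $\Z$-embedding $\eta\colon Y\to\R^k$ such that
\begin{enumerate}
\item[a)] $\eta$ fixes $E$ pointwise, and $\eta(x)-x\in\R w$ for all $x\in Y$;
\item[b)] the $i$th coordinate $\eta_i$ takes its values in $[0,1]$;
\item[c)] $\eta_i$ is non-constant on each non-degenerate segment in $Y$ parallel to a vector of $D$.
\end{enumerate}
\end{lem}
\begin{proof}
Use the coordinates $y=\rho(x)=(x_l-w_lx_i)_{l\neq i}$ and $t=x_i$. This change of coordinates is unimodular, and it makes $w$ the direction of the $t$-axis. Write $Y$ as a finite union of rational simplices. By 1), each such simplex $\sigma$ is the graph of a rational affine function $t_\sigma$ on $\rho(\sigma)$.

Let $c$ be the number of simplices in the barycentric subdivision of a $(k-1)$-simplex, and set $B=S(cS|D|+1)$. By (F1), choose a regular triangulation of $\rho(Y)$ in which each point of $\rho(E)$, each $\rho(\sigma)$, and each set
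\[
\{y\in\rho(\sigma)\cap\rho(\sigma')\mid t_\sigma(y)\leq t_{\sigma'}(y)\}
\]
is a union of simplices. Take its mesh so small that no edge joins two points of denominator at most $B$; there are only finitely many such points in $\rho(Y)$. Let $\Delta$ be its Farey subdivision. Every vertex of $\Delta$ of positive colour has denominator greater than $B$, and lies outside $\rho(E)$.

A \emph{sheet} over $\tau\in\Delta$ is the graph of some $t_\sigma$ restricted to $\tau$, where $\tau\subseteq\rho(\sigma)$. Of two distinct sheets over $\tau$, one lies weakly below the other over all vertices of $\tau$, and strictly below over at least one. So the sheets triangulate $Y$, and there are at most $S$ of them over each simplex. Their vertices inherit colours from $\Delta$.

Let $y$ be a vertex of $\Delta$, of denominator $d$. Let $t_1<\cdots<t_s$ be the heights of the points of $Y$ above it. We assign them new heights with
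\begin{equation}\label{e:heights}
0\leq t'_1<\cdots<t'_s\leq1,\qquad t'_a-t_a\in\tfrac1d\Z .
\end{equation}
If $y\in\rho(E)$ or $d\leq S$, we use 2). Either all these points are in $E$, and we leave them alone, or there is just one, and we shift it by an integer into $[0,1]$. For every other $y$ we choose
\[
t'_a\in\big(t_a+\tfrac1d\Z\big)\cap\big[\tfrac{a-1}S,\tfrac aS\big).
\]
There are at least $\lfloor d/S\rfloor\geq1$ choices for each $a$.

Extend $t'$ affinely over the sheets, and put $\eta(y,t)=(y,t')$. Then a) and b) hold. By (F2) and (\ref{e:heights}), on each sheet $\eta$ has the form $(y,t)\mapsto(y,t+\theta(y))$, with $\theta$ integer affine. By (\ref{e:heights}) again, distinct sheets over $\tau$ stay strictly ordered over the relative interior of $\tau$. Hence $\eta$ is injective. Its inverse is continuous by compactness, and is given by $(y,t)\mapsto(y,t-\theta(y))$ on the image of each sheet. So $\eta$ is a $\Z$-embedding.

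It remains to secure c). If $u\in D$ is parallel to a sheet, write $u=\sum_v\lambda_vv$ over the vertices of the sheet, with $\sum_v\lambda_v=0$. We need
\begin{equation}\label{e:nonconst}
\sum_v\lambda_vt'(v)\neq0 .
\end{equation}
Passing to a face, we may assume that all $\lambda_v$ are non-zero. There are then at least two vertices, so the vertex $v$ of highest colour has positive colour.

Choose the new heights in increasing order of colour. Condition (\ref{e:nonconst}) forbids one value of $t'(v)$. At most $cS$ sheets have $v$ as their vertex of highest colour, so at most $cS|D|$ values are forbidden in all. As $d>B$ there, more than $cS|D|$ values are available. Thus we can satisfy all the conditions (\ref{e:nonconst}). Every non-degenerate segment in $Y$ has a non-degenerate subsegment in a sheet, and c) follows.
\end{proof}

\section{Characterisation of the rational polyhedra that fit in a cube.}\label{s:char}

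\begin{thmI}
Let $X$ be a rational polyhedron of dimension $m$, and let $k\geq m+2$. The following are equivalent.
\begin{enumerate}
\item[i)] $X$ has a $\Z$-embedding into $[0,1]^k$.
\item[ii)] $X$ has a PL embedding into $\R^k$, and $\nu_q(X)\leq\nu_q([0,1]^k)$ for every $q\geq1$.
\end{enumerate}
\end{thmI}
\begin{proof}
i) $\Rightarrow$ ii). This follows from (F4).

\medskip
ii) $\Rightarrow$ i). For $0\leq j\leq k-2$, call $Y\subseteq\R^k$ \emph{$j$-admissible} if it is the image of $X$ under a $\Z$-embedding, and
\begin{itemize}
\item[(A$_j$)] every set $Y\cap\pi_j^{-1}(y)$ has dimension at most $k-j-2$;
\item[(B$_j$)] $\nu_q(Y\cap\pi_j^{-1}(y))\leq\nu_q([0,1]^k\cap\pi_j^{-1}(y))$ for all rational $y\in\R^j$ and all $q$.
\end{itemize}
Rational points are dense in $Y$, so (B$_j$) implies $\pi_j(Y)\subseteq[0,1]^j$. Both conditions are invariant under $\Z$-homeomorphisms that preserve $\pi_j$. Lemma \ref{l:large} provides a $0$-admissible $Y$.

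Suppose that $Y$ is $j$-admissible, with $r=k-j\geq3$. We construct a $(j+1)$-admissible polyhedron in three steps.

\smallskip
\emph{Step 1: points of small denominator.} By (A$_j$), each fibre of $\pi_j$ meets each simplex of $Y$ within an affine subspace of dimension at most $r-2$. Such a subspace projects injectively onto some $r-2$ coordinates. As $Y$ is bounded, there is a constant $C$ such that $\nu_q(Y\cap\pi_j^{-1}(y))\leq Cq^{r-2}$ for all $y$ and $q$. Euler's function $\phi$ tends to infinity, so there is $q_0$ with
\begin{equation}\label{e:large}
\nu_q(Y\cap\pi_j^{-1}(y))\leq\phi(q)q^{r-2}\qquad\text{for all $y$ and all $q>q_0$.}
\end{equation}
By (B$_j$) and Lemma \ref{l:move}, a $\Z$-homeomorphism preserving $\pi_j$ carries all points of $Y$ of denominator at most $q_0$ into $[0,1]^k$. Replace $Y$ by its image, and call the set of these points $E$. Inequality (\ref{e:large}) is unaffected.

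\smallskip
\emph{Step 2: a direction of compression.} Write the new $Y$ as a union of $S$ rational simplices. For each such simplex $\sigma$, let $V_\sigma$ be the space of vectors in $\ker\pi_j$ that are parallel to $\sigma$. By (A$_j$), $\dim V_\sigma\leq r-2$.

Choose an integer vector $u'\in\ker\pi_j$ with $u'_{j+1}=0$, outside all the $V_\sigma$. Next choose an integer vector $u\in\ker\pi_j$ with $u_{j+1}=1$, outside all the $V_\sigma+\R u'$. In each case we are avoiding finitely many proper affine subspaces of a space of dimension $r-1$. The plane $W=\R u+\R u'$ meets each $V_\sigma$ only in $0$. Hence every translate of $W$ meets every $\sigma$ at most once.

Let $M=(\max\{S,q_0\})!$. Since $W$ is rational, $\frac1M\Z^k+W$ is a locally finite union of translates of $W$. Therefore
\[
F=Y\cap\big(\tfrac1M\Z^k+W\big)
\]
is finite. Choose an integer $N$ such that $w=u+Nu'$ is not parallel to the difference of any two distinct points of $F$.

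Every line parallel to $w$ meets $Y$ in at most $S$ points. If such a line meets $E$, or contains a point of denominator at most $S$, then it lies in $\frac1M\Z^k+W$. In that case it meets $Y$ only in $F$, and so at most once.

\smallskip
\emph{Step 3: compression.} We may now apply Lemma \ref{l:compress} with $i=j+1$, taking for $D$ one non-zero vector from each non-zero $V_\sigma$. The resulting $\eta$ preserves $\pi_j$, and $Y'=\eta(Y)$ satisfies $\pi_{j+1}(Y')\subseteq[0,1]^{j+1}$.

Suppose a fibre of $\pi_{j+1}$ in $Y'$ had dimension at least $r-2$. Its preimage in $Y$ would contain a non-empty relatively open part of a translate of some $V_\sigma$ of dimension $r-2\geq1$. Then $\eta_{j+1}$ would be constant on a segment parallel to a vector of $D$, against c). This proves (A$_{j+1}$).

For $q\leq q_0$, the points of $Y'$ of denominator $q$ lie in $E\subseteq[0,1]^k$, so (B$_{j+1}$) holds for these $q$. Let $q>q_0$, and suppose that $Y'$ has a point of denominator $q$ above $y'\in\R^{j+1}$. Then $y'\in[0,1]^{j+1}$, and $\den y'$ divides $q$. The cube therefore contains the $\phi(q)q^{r-2}$ points
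\[
(y',a_1/q,\ldots,a_{r-1}/q),\qquad 1\leq a_l\leq q,\quad \gcd(a_1,q)=1,
\]
all of denominator $q$. By (\ref{e:large}), $Y'$ has at most that many above $y'$. Thus $Y'$ is $(j+1)$-admissible.

\medskip
By induction we obtain a $(k-2)$-admissible $Y$. The fibres of $\pi_{k-2}$ in $Y$ have dimension at most $0$, so each has at most $S$ points, for some $S$. Let $E$ consist of all points of $Y$ above points of $[0,1]^{k-2}$ of denominator at most $S$. This is a finite set of rational points. By (B$_{k-2}$) and Lemma \ref{l:move}, we may assume $E\subseteq[0,1]^k$.

A line parallel to $e_{k-1}$ or to $e_k$ lies in one fibre of $\pi_{k-2}$. If it meets $E$, or contains a point of denominator at most $S$, it meets $Y$ only in $E$. So Lemma \ref{l:compress} applies with $w=e_{k-1}$ and $D=\emptyset$. The resulting map preserves $\pi_{k-2}$ and fixes $E$, so the lemma applies to its image with $w=e_k$. The final image lies in $[0,1]^k$.
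\end{proof}

The finitely presented MV-algebras are, up to isomorphism, the algebras $\mathcal M(X)$ of $\Z$-maps $X\to[0,1]$, with $X$ a rational polyhedron in some cube \cite{mundici}. The homomorphisms of $\mathcal M(X)$ onto the chain $\{0,\frac1q,\ldots,1\}$ are the evaluations at points of denominator $q$. The argument of Lemma \ref{l:dictionary}, applied to the coordinate functions on $X$, now gives:

\begin{cor}
Let $\dim X=m$ and $k\geq m+2$. Then $\mathcal M(X)$ can be generated by $k$ elements if, and only if, $X$ has a PL embedding into $\R^k$ and $\mathcal M(X)$ has no more homomorphisms onto each finite chain than the free MV-algebra on $k$ generators.
\end{cor}

If also $k\geq2m+1$, the PL embedding exists by general position, and only the counts remain. On the other hand, the hypothesis $k\geq m+2$ cannot be weakened.

\begin{prop}\label{p:sharp}
For every $m\geq1$ there is a rational polyhedron of dimension $m$ that satisfies ii), but not i), of Theorem I with $k=m+1$.
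\end{prop}
\begin{proof}
Put $M=6(m+1)$. In $\R^{m+4}$, let $X$ be the union of the three cones with apices $e_{m+2},e_{m+3},e_{m+4}$ over the boundary of $\conv\{e_1/M,\ldots,e_{m+1}/M\}$. Thus $X$ consists of three $m$-discs with a common boundary. It has a PL embedding into $\R^{m+1}$: put the simplex in a hyperplane, and the apices at heights $-1,0,1$ over its barycentre.

Let $x$ be a point of denominator $q$ in one of the $3(m+1)$ maximal simplices. Write $a$ for the coordinate of $qx$ at the apex, and $a_1,\ldots,a_m$ for its coordinates at the other vertices. These are non-negative integers with $a+M(a_1+\cdots+a_m)=q$. Hence $\nu_1(X)=3\leq2^{m+1}$, and $\nu_q(X)=0$ for $1<q<M$. For $q\geq M$,
\[
\nu_q(X)\leq3(m+1)(2q/M)^m\leq q^m\leq\nu_q([0,1]^{m+1}).
\]
So ii) holds.

Suppose $X$ were $\Z$-embedded in $[0,1]^{m+1}$. The three apices would be corners of the cube. Any two of the discs form an $m$-sphere. By the Jordan--Brouwer theorem, it is the frontier of a bounded complementary domain $U$, which lies in the interior of the cube. The third open disc is connected, misses this sphere, and contains a corner. It therefore misses $U$, and $U$ is a component of $\R^{m+1}\setminus X$.

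We obtain three bounded components, with distinct frontiers. But $X$ has the homotopy type of a wedge of two $m$-spheres, so by Alexander duality there are only two.
\end{proof}

\section{How to axiomatise a basis with the fewest variables.}\label{s:bases}

Let $\Sigma$ be a triangulation of $[0,1]^m$ with $c_j$ simplices of dimension $j$, so that $c_0=n$. A point of $X_\Sigma$ with denominator dividing $d$, in the relative interior of a given $j$-simplex, corresponds to a composition of $d$ into $j+1$ positive parts. The total number of points of $X_\Sigma$ with denominator dividing $d$ is therefore
\[
L_\Sigma(d)=\sum_{j=0}^mc_j\binom{d-1}{j}.
\]
For $[0,1]^k$ the corresponding number is $(d+1)^k$. We write $\mu$ for the M\"obius function.

\begin{thmII}
Let $P$ be a pseudo-triangular basis of $n$ fuzzy sets on a triangulation $\Sigma$ of $[0,1]^m$. For $k\geq m+2$, the following are equivalent.
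\begin{enumerate}
\item[i)] $P$ is interdefinable with a family of $k$ fuzzy sets.
\item[ii)] For every $q\geq1$,
\[
\sum_{d\mid q}\mu(q/d)L_\Sigma(d)\ \leq\ \sum_{d\mid q}\mu(q/d)(d+1)^k .
\]
\end{enumerate}
If $\kappa(\Sigma)$ is the least non-negative integer $k$ satisfying ii), then
\[
\kappa(\Sigma)\leq\rk P\leq\max\{\kappa(\Sigma),m+2\}.
\]
In particular, $\rk P=\kappa(\Sigma)$ whenever $n>2^{m+1}$.
\end{thmII}
\begin{proof}
By M\"obius inversion, ii) says that $\nu_q(X_\Sigma)\leq\nu_q([0,1]^k)$ for all $q$. This condition persists as $k$ increases. By Lemma \ref{l:dictionary} and (F4), i) implies ii) for every $k$. As $X_\Sigma$ is PL homeomorphic to $[0,1]^m$, Theorem I and Lemma \ref{l:dictionary} give the converse for $k\geq m+2$. The bounds on $\rk P$ follow. Finally, the case $q=1$ of ii) reads $n\leq2^k$, so $n>2^{m+1}$ forces $\kappa(\Sigma)\geq m+2$.
\end{proof}

By Lemma \ref{l:dictionary}, the theory of the shorter family is again finitely axiomatisable. To evaluate $\kappa(\Sigma)$ we need one estimate.

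\begin{lem}\label{l:half}
If $k\geq3$, then $\nu_q([0,1]^k)\geq\frac12(q+1)^k$ for every $q\geq1$.
\end{lem}
\begin{proof}
Among the $(q+1)^k$ points with denominator dividing $q$, each one of smaller denominator has denominator dividing $q/p$, for some prime $p\mid q$. Since $(q/p+1)/(q+1)\leq2/(p+1)$, the proportion of such points is at most
\[
\sum_p\Big(\frac2{p+1}\Big)^3\leq\frac8{27}+\sum_{l\geq2}\frac1{l^3}<\frac12.\qedhere
\]
\end{proof}

\begin{cor}\label{c:values}
\begin{enumerate}
\item[a)] If $m=1$, or if $m=2$ and $n\geq9$, every pseudo-triangular basis of $n$ fuzzy sets on $[0,1]^m$ has rank $\lceil\log_2n\rceil$.
\item[b)] Fix $m\geq1$, and put $s=\lceil m/2\rceil$. As $n\to\infty$, the largest rank of a pseudo-triangular basis of $n$ fuzzy sets on $[0,1]^m$ is $s\log_{s+1}n+O(1)$.
\end{enumerate}
\end{cor}
\begin{proof}
a) Put $k=\lceil\log_2n\rceil$. The case $q=1$ of ii) gives $\rk P\geq k$. If $m=1$, send the vertices of the path $X_\Sigma$, in order, to the first $n$ corners of a Hamiltonian path on the edges of $[0,1]^k$. The affine extension is a $\Z$-embedding.

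If $m=2$ and $n\geq9$, then $k\geq4$, and we check ii). Euler's formula gives $c_1\leq3n$ and $c_2\leq2n$, so $L_\Sigma(q)\leq nq^2$. Hence $\nu_q(X_\Sigma)\leq2^k(q^2-1)$ for $q\geq2$. For $q=2$ we have $3\cdot2^k\leq3^k-2^k$, as required. For $q\geq3$ we have $(q+1)^3\geq32(q-1)$, whence
\[
\Big(\frac{q+1}2\Big)^k\geq\Big(\frac{q+1}2\Big)^4\geq2(q^2-1).
\]
Lemma \ref{l:half} completes the verification.

\medskip
b) Coning off the boundary of $\Sigma$ gives a simplicial $m$-sphere with $n+1$ vertices. By the upper bound theorem \cite{stanley}, it has $O(n^s)$ faces. Also $c_j\leq n^{j+1}$, and only indices $j<q$ contribute to $L_\Sigma(q)$. So, for a constant $C\geq1$ depending only on $m$,
\[
L_\Sigma(q)\leq C\,n^{\min\{q,s\}}(q+1)^m .
\]
Concavity and monotonicity of the logarithm give $s\log_{s+1}(q+1)\geq\min\{q,s\}$. Hence any integer
\[
k\geq s\log_{s+1}n+m+2+\log_2C
\]
satisfies $(q+1)^k\geq2L_\Sigma(q)$ for all $q$. The upper bound follows from Lemma \ref{l:half} and Theorem II.

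For the lower bound we use the classical neighbourliness of the moment curve. Put $n'=n-2^m\geq s$, and choose distinct $t_1,\ldots,t_{n'}\in(0,1)$. Lift each point $(t_i,t_i^2,\ldots,t_i^m)$ to height $t_i^{m+1}$. For a set $I$ of $s$ indices, the polynomial
\[
t^{m+1-2s}\prod_{i\in I}(t-t_i)^2
\]
is monic of degree $m+1$. It vanishes at $t_i$ for $i\in I$, and is positive at the other $t_i$. It thus defines a hyperplane that supports the lifted points from below exactly at $I$.

Lift the corners of the cube above all these hyperplanes. Project the lower convex hull of the $n$ lifted points, and triangulate it without new vertices. We get a triangulation $\Sigma$ of $[0,1]^m$ with $n$ vertices in which every $I$ spans a simplex. If its basis has rank $k$, then
\[
(s+1)^k\geq L_\Sigma(s)\geq c_{s-1}\geq\binom{n'}{s},
\]
so $k\geq s\log_{s+1}n-O(1)$.
\end{proof}

\begin{rem}
For $m=3,4$ and large $n$, the optimum cannot be reached by strong disjunctions of labels. Take the last $\Sigma$ above, in which any two of the $n'$ chosen vertices are adjacent. A family of $k$ such disjunctions assigns a word $a_i\in\{0,1\}^k$ to each vertex, and is affine on simplices. If it defines $P$, it distinguishes the vertices and the midpoints of edges, so $a_i+a_j$ determines $\{i,j\}$.

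We apply the standard entropy bound for such codes; cf.\ \cite{lindstrom}. For independent uniform $i,j$ among the $n'$ vertices, $a_i+a_j$ has entropy at least $2\log_2n'-1$. Each of its coordinates has entropy at most $3/2$. Hence $k\geq\frac43\log_2n-O(1)$. Corollary \ref{c:values} achieves $2\log_3n+O(1)$ with general formul\ae, and $2/\log_23<1.27$.
\end{rem}

\section{Epilogue.}

The $n$ variables of \cite{source} can thus be replaced by logarithmically many, for any fixed number of observables. For $n>2^{m+1}$ the exact number depends on the basis only through its face numbers. The shapes of the fuzzy sets, and the way the simplices fit together, play no further part.

Two questions remain open. First, when $n\leq2^{m+1}$, Theorem II may leave a gap. It is at most $2$, because the corners of the cube give $n\geq2^m$, and hence $\kappa(\Sigma)\geq m$. Proposition \ref{p:sharp} shows that the criterion of Theorem I fails at $k=m+1$ for general polyhedra, but its example is not a ball. We do not know whether counting still suffices there for triangular bases.

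Second, we have counted variables only. Our constructions involve repeated subdivision, and we have not bounded the lengths of the translating formul\ae. It would be useful to know whether, for fixed $m$, the least number of variables can always be attained with formul\ae\ of length polynomial in $n$.

\begin{thebibliography}{12}

\bibitem{beynon} W.M. Beynon, On rational subdivisions of polyhedra with rational vertices, Canad. J. Math. 29 (1977) 238--242.

\bibitem{cabrer} L.M. Cabrer, Simplicial geometry of unital lattice-ordered abelian groups, arXiv:1202.5947.

\bibitem{cm} L.M. Cabrer, D. Mundici, Rational polyhedra and projective lattice-ordered abelian groups with order unit, arXiv:0907.3064.

\bibitem{cdm} R.L.O. Cignoli, I.M.L. D'Ottaviano, D. Mundici, Algebraic Foundations of Many-Valued Reasoning, Trends in Logic 7, Kluwer, Dordrecht, 2000.

\bibitem{source} P. Codara, O.M. D'Antona, V. Marra, The logical content of triangular bases of fuzzy sets in {\L}ukasiewicz infinite-valued logic, arXiv:1210.8302.

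\bibitem{lindstrom} B. Lindstr\"om, Determination of two vectors from the sum, J. Combin. Theory 6 (1969) 402--407.

\bibitem{mundici} D. Mundici, Advanced {\L}ukasiewicz Calculus and MV-algebras, Trends in Logic 35, Springer, 2011.

\bibitem{poonen} B. Poonen, Sieve methods for varieties over finite fields and arithmetic schemes, J. Th\'eor. Nombres Bordeaux 19 (2007) 221--229.

\bibitem{rr} J.-P. Rosay, W. Rudin, Holomorphic maps from $\mathbb C^n$ to $\mathbb C^n$, Trans. Amer. Math. Soc. 310 (1988) 47--86.

\bibitem{stanley} R.P. Stanley, The upper bound conjecture and Cohen--Macaulay rings, Stud. Appl. Math. 54 (1975) 135--142.

\bibitem{vn} J.P. Vielma, G.L. Nemhauser, Modeling disjunctive constraints with a logarithmic number of binary variables and constraints, Math. Program. 128 (2011) 49--72.

\end{thebibliography}
\end{document}
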